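# A short proof of rapid infeasibility detection for a mixed logarithmic barrier-augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the local convergence theorem of Armand and Tran for their primal-dual method with infeasibility detection. The iterates are assumed to converge to an infeasible stationary point at which second order sufficiency and strict complementarity hold, and near which the second derivatives are Lipschitz continuous. Under the original rules for the parameters, full Newton steps are eventually accepted, inner iterations cease, and the iterates approach their limit tangentially to a trajectory, at the rate of the feasibility parameter. The key step writes a bound on the error as a power of this parameter and shows that the exponent cannot decrease. The only results used without proof are Taylor's formula and the implicit function theorem.

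**KEYWORDS**

infeasibility detection, nonlinear optimization, primal-dual methods, interior-point method, local convergence

## 1. Introduction

When the constraints of a nonlinear program cannot be met, a solver should quickly return a stationary point of the constraint violation. For an interior point method, the speed of this process is delicate to analyse. The Newton step may be truncated to preserve positivity, the truncated point may be replaced by the output of inner iterations, and the error is not known in advance to be comparable with the parameter that drives the method.

Byrd et al. [7] and Burke et al. [6] proved fast convergence to infeasible stationary points for sequential quadratic programming. Dai et al. [8] did so for an interior point method that does not truncate its steps. In the feasible case, the local theory of primal-dual methods includes the work of Yamashita and Yabe [10] and Gould et al. [9]. Armand and Benoist [1] showed that the iterates become tangent to the central path, and Armand et al. [3] analysed a globalized method with dynamic updates of the barrier parameter.

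Armand and Tran [5] added a feasibility parameter $\rho_k$ to the method of Armand and Omheni [4] and extended the tangency property to the infeasible case [5, Theorem 4.10]. Their proof, the only one we know, passes through nine local lemmas and part of the global analysis. It imports a step length estimate and a lemma on scalar recurrences from [1], a bound on inverse Jacobians from [2], an inequality from [4], and the argument for the unit step from [3].

We prove the same theorem under the same hypotheses, without invoking any of these results. There are three simplifications.

- The hypothesis on the tolerance already forces $\rho_k\to0$, so the global analysis is not needed.
- We measure the distance to the limit point rather than to the trajectory. A bound on this distance has the form $\rho_k^{\beta_k}$ with $0<\beta_k\le1$, and the exponent $\beta_k$ is eventually nondecreasing. This shows in a few lines that the error is $\mathrm O(\rho_k)$.
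- We prove acceptance of the unit step first rather than last. Tangency and the absence of inner iterations then follow at once, and tangency never has to be proved for a truncated step.

The plan of first deriving an $\mathrm O(\rho_k)$ bound from a scalar recurrence is due to Armand and Benoist. Our Lemma 3.5 takes the place of [1, Lemma 7], as quoted in [5], and we claim no priority for the bound itself. From [5] we keep the nonsingularity argument in Lemma 3.2 and the comparison of residuals in Lemma 3.4. The step length estimate in Lemma 3.4 is of a standard type, see [1, 10].

Section 2 recalls the algorithm. Section 3 gives the assumptions and the proof, and ends with the main result, Theorem 3.6.

### Notation

We write $[x]_i$ for a component of a vector $x$, $X=\operatorname{diag}(x)$, $e=(1,\dots,1)^\top$, and $\circ$ for the componentwise product. Norms are Euclidean, and vectors are compared componentwise. We abbreviate $c(x_k)$ to $c_k$ and $c(x^*)$ to $c^*$, and likewise for other functions. For sequences, $\mathrm O$ and $\mathrm o$ refer to $k\to\infty$ and apply to vectors through their norms. The relation $a_k=\Omega(b_k)$ means $b_k=\mathrm O(a_k)$, and $\Theta$ means both $\mathrm O$ and $\Omega$.

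## 2. Algorithm

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. Put $g=\nabla f$, and let $A=\nabla c$ be the transposed Jacobian of $c$. The problem is

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,\ x\ge0. \tag{1}$$

An *infeasible stationary point* of (1) is a KKT point of $\min\{\frac12\|c(x)\|^2:x\ge0\}$ at which $c(x)\ne0$.

For $w=(x,y,z)\in\mathbb R^{n}\times\mathbb R^m\times\mathbb R^n$, write $v=(x,z)$. The method of [5] takes Newton-type steps on

$$\Phi(w,\lambda,\rho,\sigma,\mu):=\begin{pmatrix}\rho g(x)+A(x)y-z\\ c(x)+\sigma(\lambda-y)\\ XZe-\rho\mu e\end{pmatrix}=0. \tag{2}$$

Here $\lambda$ is a multiplier estimate, and $\rho$, $\sigma$, $\mu$ are the feasibility, penalty and barrier parameters. With $H_{\rho,\theta}(w):=\rho\nabla^2f(x)+\sum_i[y]_i\nabla^2[c]_i(x)+\theta I$, define

$$J_{\rho,\theta,\delta}(w):=\begin{pmatrix}H_{\rho,\theta}(w)&A(x)&-I\\A(x)^\top&-\delta I&0\\Z&0&X\end{pmatrix},\qquad K_{\rho,\theta,\delta}(w):=H_{\rho,\theta}(w)+X^{-1}Z+\tfrac1\delta A(x)A(x)^\top .$$

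Fix $\kappa,d,\bar\tau\in(0,1)$, $l\in\mathbb N$ and $\epsilon>0$. The initial data are $w_0$ with $v_0>0$, $\lambda_0=y_0$, $\sigma_0>0$, $\mu_0>0$, $\rho_0=1$, $i_0=0$ and $\mathtt{flag}=1$. The positive tolerances $\zeta_k$ and $\varepsilon_k$ may be chosen during the run, and the algorithm requires that both tend to zero.

**Algorithm 1** ($k$th outer iteration, restated from [5])

1. Put $\mathtt{flag}=0$ if $\|c_k\|\le\epsilon$.

2. Call the iteration *successful* if $k=0$ or
$$\|c_k\|\le\kappa\max\{\|c_{i_j}\|:\max\{k-l,0\}\le j\le k\}+\zeta_k. \tag{3}$$
Put $i_{k+1}=k$ if it is successful, and $i_{k+1}=i_k$ if not.

3. Select the parameters from the following table.

   | Case | $\rho_k^+$ | $\sigma_{k+1}$ | $\mu_k^+$ | $\lambda_{k+1}$ | $\delta_k>0$ |
   |---|---|---|---|---|---|
   | successful | $\rho_k$ | in $(0,\sigma_k]$ | in $(0,d\mu_k]$ | $y_k$ | $\Omega(\mu_k)$ |
   | unsuccessful, $\mathtt{flag}=0$ | $\rho_k$ | in $(0,d\sigma_k]$ | in $(0,d\mu_k]$ | $\lambda_k$ | $\Omega(\mu_k)$ |
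   | unsuccessful, $\mathtt{flag}=1$ | in $(0,d\rho_k]$ | $\sigma_k$ | $\mu_k$ | $\rho_k^+\lambda_k$ | $\sigma_k$ |

4. Take $\theta_k\ge0$ with $K_{\rho_k^+,\theta_k,\delta_k}(w_k)\succ0$, using $\theta_k=0$ when possible. With $J_k:=J_{\rho_k^+,\theta_k,\delta_k}(w_k)$, obtain $w_k^+$ from
$$J_k(w_k^+-w_k)=-\Phi(w_k,\lambda_{k+1},\rho_k^+,\sigma_{k+1},\mu_k^+). \tag{4}$$

5. Take $\tau_k\in[\bar\tau,1)$, and let $\alpha_k$ be the greatest $\alpha\in(0,1]$ satisfying
$$v_k+\alpha(v_k^+-v_k)\ge(1-\tau_k)v_k. \tag{5}$$

6. Put $\widehat w_k=w_k+a_k\circ(w_k^+-w_k)$, where $a_k\in[\alpha_k,1]^{2n+m}$ is any vector giving $\widehat v_k>0$. Put
$$(\rho_{k+1},\mu_{k+1})=(1-\alpha_k)(\rho_k,\mu_k)+\alpha_k(\rho_k^+,\mu_k^+).$$

7. Let $\Phi_{k+1}(w):=\Phi(w,\lambda_{k+1},\rho_{k+1},\sigma_{k+1},\mu_{k+1})$. Accept $w_{k+1}=\widehat w_k$ if this choice satisfies
$$\|\Phi_{k+1}(w_{k+1})\|\le\varepsilon_k. \tag{6}$$
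Otherwise, inner iterations supply a point $w_{k+1}$ satisfying (6) and $v_{k+1}>0$.

The preference for $\theta_k=0$ does not appear in the displayed algorithm of [5]. It is the convention used there in the proof of Lemma 4.3, and we have made it explicit.

We need no further information about the inner iterations. Note that Steps 3 and 6 give $0<\rho_k^+\le\rho_{k+1}\le\rho_k\le1$ for all $k$.

## 3. Asymptotic behavior

### 3.1. Assumptions and basic results

The following are the hypotheses of [5, Theorem 4.10]. They are in force throughout this section.

**Assumption 1.** *The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$.*

**Assumption 2.** *Algorithm 1 produces an infinite sequence $w_k\to w^*=(x^*,y^*,z^*)$, and $x^*$ is an infeasible stationary point of (1).*

Let $S^*$ be the Hessian of $\frac12\|c\|^2$ at $x^*$, and let $\mathcal A:=\{i:[x^*]_i=0\}$.

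**Assumption 3.** *One has $u^\top S^*u>0$ for every nonzero $u$ that vanishes on $\mathcal A$.*

**Assumption 4.** *One has $x^*+z^*>0$.*

In addition, for some $b>0$ and $t\in(0,1)$, the parameters satisfy

$$\rho_k^+\ge b\rho_k^{1+t}\ \text{ for large }k,\qquad 1-\tau_k=\mathrm o(\rho_k^+/\rho_k),\qquad \varepsilon_k=\Omega(\rho_{k+1}). \tag{7}$$

An upper bound on $\rho_k^+$ is also imposed in [5, (13)], but the one in Step 3 is enough here.

We first determine how the parameters behave.

**Lemma 3.1.** *There are $\sigma,\mu>0$ such that $\sigma_k=\delta_k=\sigma$ and $\mu_k=\mu_k^+=\mu$ for large $k$. Moreover,*

$$\rho_k\to0,\qquad \rho_k^2=\mathrm o(\rho_k^+),\qquad\lambda_{k+1}=\mathrm o(\rho_k^+). \tag{8}$$

**Proof.** By (7), $\rho_{k+1}=\mathrm O(\varepsilon_k)\to0$, and then $\rho_k^2/\rho_k^+\le\rho_k^{1-t}/b\to0$. The flag is never set to $0$, since $\rho_k$ would stay constant from then on.

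If (3) held infinitely often, we would have $i_k\to\infty$. Taking limits in (3) would give $\|c^*\|\le\kappa\|c^*\|$, which is false because $c^*\neq0$. So the last row of the table applies for all large $k$, and the first assertion follows. Finally, $\lambda_{k+1}=\rho_k^+\lambda_k$ and $\rho_k^+\to0$ give $\lambda_k\to0$, hence $\lambda_{k+1}=\mathrm o(\rho_k^+)$. $\square$

Define the $C^1$ map $F(w,\rho):=\Phi(w,0,\rho,\sigma,\mu)$, so that

$$\Phi(w,\lambda,\rho,\sigma,\mu)=F(w,\rho)+(0,\sigma\lambda,0).$$

Taking limits in (6) gives $F(w^*,0)=0$. Thus $y^*=c^*/\sigma$, and therefore

$$H_{0,0}(w^*)+\tfrac1\sigma A^*A^{*\top}=\tfrac1\sigma S^*. \tag{9}$$

Also $x^*\circ z^*=0$. By Assumption 4, for each $i$ one of $[x^*]_i$, $[z^*]_i$ is zero and the other is positive.

The next lemma shows that (4) eventually uses the exact Jacobian.

**Lemma 3.2.** *The matrix $J^*:=F'_w(w^*,0)$ is nonsingular, and $J_k=F'_w(w_k,\rho_k^+)$ for large $k$. In particular, $J_k\to J^*$.*

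**Proof.** Suppose that $J^*(u^x,u^y,u^z)=0$. By the third block, $u^x$ vanishes on $\mathcal A$ and $u^z$ vanishes off $\mathcal A$. The other two blocks and (9) give $\sigma u^y=A^{*\top}u^x$ and $S^*u^x=\sigma u^z$. Hence $(u^x)^\top S^*u^x=0$. Assumption 3 gives $u^x=0$, and then $u^y=0$ and $u^z=0$.

Since $\delta_k=\sigma$ eventually, it remains to show that $\theta_k=0$ for large $k$. By (9),
$$K_{\rho_k^+,0,\sigma}(w_k)=\tfrac1\sigma S^*+X_k^{-1}Z_k+\mathrm o(1).$$
If infinitely many of these matrices are not positive definite, then along a subsequence there are unit vectors $u_k\to u$ with

$$\frac1\sigma u_k^\top S^*u_k+\sum_i\frac{[z_k]_i}{[x_k]_i}[u_k]_i^2\le\mathrm o(1).$$

The sum is nonnegative, so $u^\top S^*u\le0$. The sum is also bounded, and $[z_k]_i/[x_k]_i\to\infty$ for $i\in\mathcal A$, so $u$ vanishes on $\mathcal A$. This contradicts Assumption 3. $\square$

By the implicit function theorem, the zeros of $F$ near $(w^*,0)$ form a $C^1$ trajectory $\rho\mapsto\mathbf w(\rho)$ with $\mathbf w(0)=w^*$. Its tangent $p=(p^x,p^y,p^z):=\mathbf w'(0)$ solves

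$$J^*p=-F'_\rho(w^*,0)=(-g^*,0,\mu e).$$

The third block reads $z^*\circ p^x+x^*\circ p^z=\mu e$. With $p^v:=(p^x,p^z)$, it follows that

$$p\ne0,\qquad\text{and}\qquad [p^v]_j>0\ \text{ whenever }[v^*]_j=0. \tag{10}$$

Let $r_k:=\|w_k-w^*\|$. The rest of the analysis rests on two expansions, one for the residual and one for the Newton point.

**Lemma 3.3.** *For every sequence $u_k\to w^*$,*

$$\Phi_{k+1}(u_k)=J^*(u_k-w^*-\rho_{k+1}p)+\mathrm o(\|u_k-w^*\|+\rho_{k+1}). \tag{11}$$

*Moreover,*

$$w_k^+=w^*+\rho_k^+p+\mathrm O(r_k^2)+\mathrm o(\rho_k^+). \tag{12}$$

**Proof.** Formula (11) is the first order expansion of $F$ at $(w^*,0)$, combined with $\lambda_{k+1}=\mathrm o(\rho_{k+1})$.

By Assumption 1, $F'_w(\cdot,\rho)$ is Lipschitz continuous near $w^*$, uniformly for $\rho\in[0,1]$. We use Taylor's formula at $w_k$ with Lemma 3.2, and then (4) with (8):

$$\begin{aligned}F(w^*,\rho_k^+)&=F(w_k,\rho_k^+)+J_k(w^*-w_k)+\mathrm O(r_k^2)\\&=J_k(w^*-w_k^+)+\mathrm O(r_k^2)+\mathrm o(\rho_k^+).\end{aligned}$$

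The left side equals $-\rho_k^+J^*p$, because $F$ is affine in $\rho$. Multiplying by $J_k^{-1}$, which tends to $(J^*)^{-1}$, gives (12). $\square$

### 3.2. Asymptotic result

We start with a rough bound on the effect of one outer iteration. It holds whether or not the step is truncated and whether or not inner iterations occur.

**Lemma 3.4.** *There is $C\ge1$ such that, for large $k$,*

$$r_{k+1}\le\max\Big\{Cr_k^2,\ C\rho_{k+1},\ \frac{\rho_{k+1}}{\rho_k}r_k\Big\}. \tag{13}$$

**Proof.** The third block of (4) can be written

$$\frac{[x_k^+]_i}{[x_k]_i}+\frac{[z_k^+]_i}{[z_k]_i}=1+\frac{\rho_k^+\mu}{[x_k]_i[z_k]_i}>1,\qquad i=1,\dots,n.$$

By (12), $w_k^+-w_k=\mathrm O(r_k+\rho_k)$. One of the two denominators on the left has a positive limit, so the corresponding ratio is $1+\mathrm O(r_k+\rho_k)$. The other ratio is then at least $-\mathrm O(r_k+\rho_k)$. Hence $v_k^+\ge-\eta_kv_k$ with $0\le\eta_k=\mathrm O(r_k+\rho_k)$, and $\alpha=\tau_k/(1+\eta_k)$ satisfies (5). By (7) and (8),

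$$1-\alpha_k\le1-\tau_k+\eta_k=\mathrm O(r_k)+\mathrm o(\rho_k^+/\rho_k).$$

Now $\widehat w_k-w^*=a_k\circ(w_k^+-w^*)+(e-a_k)\circ(w_k-w^*)$. Using (12) and $\rho_k^+\le\rho_{k+1}$, we get

$$\|\widehat w_k-w^*\|\le\|w_k^+-w^*\|+(1-\alpha_k)r_k=\mathrm O(r_k^2)+\mathrm O(\rho_{k+1})+\mathrm o\Big(\frac{\rho_{k+1}}{\rho_k}\Big)r_k. \tag{14}$$

In particular, $\widehat w_k\to w^*$.

Inner iterations occur only when $\|\Phi_{k+1}(\widehat w_k)\|>\varepsilon_k$. In both branches of Step 7 we therefore have $\|\Phi_{k+1}(w_{k+1})\|\le\|\Phi_{k+1}(\widehat w_k)\|$. Expanding both sides by (11) and using the invertibility of $J^*$ gives

$$r_{k+1}\le\mathrm O(\|\widehat w_k-w^*\|+\rho_{k+1})+\mathrm o(r_{k+1}).$$

After the last term is absorbed into the left side, $r_{k+1}$ also has a bound of the form on the right of (14). A sum of three terms is at most three times the largest, and the factor multiplying $r_k\rho_{k+1}/\rho_k$ tends to zero. This proves (13). $\square$

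The key step is to deduce that the error does not lag behind the parameter.

**Lemma 3.5.** *One has $r_k=\mathrm O(\rho_k)$.*

**Proof.** Put $s_k:=C\max\{r_k,C\rho_k\}$, which tends to zero, and fix $\gamma\in(1+t,2)$. We consider only $k$ so large that (13) holds and, using (7),

$$\rho_k\le s_k<1,\qquad\rho_k^\gamma\le\rho_{k+1}\le\rho_k.$$

We can then write $s_k=\rho_k^{\beta_k}$ with $0<\beta_k\le1$. By (13), $s_{k+1}\le\max\{s_k^2,\ s_k\rho_{k+1}/\rho_k\}$, so at least one of two cases occurs.

(a) $s_{k+1}\le s_k^2$. Then $s_{k+1}\le\rho_k^{2\beta_k}\le\rho_{k+1}^{2\beta_k/\gamma}$, so $\beta_{k+1}\ge(2/\gamma)\beta_k$.

(b) $s_{k+1}/\rho_{k+1}\le s_k/\rho_k$. Then $s_{k+1}\le\rho_{k+1}\rho_k^{\beta_k-1}\le\rho_{k+1}^{\beta_k}$, so $\beta_{k+1}\ge\beta_k$.

Thus the positive number $\beta_k$ never decreases, and each occurrence of (a) multiplies it by at least $2/\gamma>1$. Since $\beta_k\le1$, case (a) occurs only finitely often. Hence (b) holds for all large $k$, and $s_k/\rho_k$ is bounded. The claim follows from $r_k\le s_k$. $\square$

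We can now prove the theorem of Armand and Tran [5, Theorem 4.10].

**Theorem 3.6.** *Suppose that Assumptions 1–4 hold and that the parameters of Algorithm 1 satisfy (7). Then:*

*(i) $w_{k+1}=\widehat w_k$ for large $k$, and no further inner iterations are performed;*

*(ii) $w_k=\mathbf w(\rho_k)+\mathrm o(\rho_k)$;*

*(iii) $\alpha_k=1$ for large $k$.*

*Moreover, $\|w_k-w^*\|=\Theta(\rho_k)$. In particular, the convergence is Q-superlinear if $\rho_k^+=\mathrm o(\rho_k)$.*

**Proof.** Lemma 3.5 and (8) give $r_k^2=\mathrm o(\rho_k^+)$, so (12) becomes

$$w_k^+=w^*+\rho_k^+p+\mathrm o(\rho_k^+). \tag{15}$$

For (iii), we must show that $[v_k^+]_j\ge(1-\tau_k)[v_k]_j$ for every $j$ and all large $k$. If $[v^*]_j>0$, the left side tends to $[v^*]_j$ and the right side tends to zero by (7). If $[v^*]_j=0$, the left side is $\rho_k^+([p^v]_j+\mathrm o(1))$, where $[p^v]_j>0$ by (10). The right side is then at most $(1-\tau_k)r_k$, which is $\mathrm o(\rho_k^+)$ by (7) and Lemma 3.5. This proves (iii).

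For large $k$, it follows that $a_k=e$, $\widehat w_k=w_k^+$ and $\rho_{k+1}=\rho_k^+$. Substituting (15) into (11) gives
$$\Phi_{k+1}(\widehat w_k)=\mathrm o(\rho_{k+1})=\mathrm o(\varepsilon_k),$$
which proves (i).

Formula (15) now reads $w_{k+1}=w^*+\rho_{k+1}p+\mathrm o(\rho_{k+1})$. Since $\mathbf w(\rho)=w^*+\rho p+\mathrm o(\rho)$ as $\rho\to0$, this is (ii). It also shows that $r_k/\rho_k\to\|p\|>0$. Hence $r_k=\Theta(\rho_k)$ and $r_{k+1}/r_k=(1+\mathrm o(1))\rho_k^+/\rho_k$. $\square$

## 4. Conclusion

Under its original hypotheses, the local convergence theorem of [5] follows from two Taylor expansions and the monotonicity of one exponent. Truncated steps and inner iterations enter only through the rough bound (13), and the sharp estimates are needed only for the full Newton point. As in [5], convergence of the iterates is an assumption, and no constraint qualification is required. The global convergence theorems of [5] are separate results, which are neither used nor reproved here.
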